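\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fsnorm}[1]{\norm{#1}_F^2}
\newcommand{\fat}{\mathrm{fatdim}}
\newcommand{\Livy}{\mathcal L_{\mathrm{IVY}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\title{Elementary Generalization Bounds for\\ Data-Driven Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sketching matrix of a low rank approximation algorithm can be learned from sample inputs. Bartlett, Indyk and Wagner (COLT 2022) showed that the learned sketch generalizes, by bounding the fat shattering dimension of the associated class of losses. Their proof, like its refinement by Sakaue and Oki (AISTATS 2023), simulates a derandomized power method by a branching arithmetic program and then appeals to real algebraic geometry.

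We give a short proof that uses only textbook linear algebra and symmetric polynomials. It also yields a stronger theorem. For $m\times n$ sketches with $s$ trainable entries per column, the $\epsilon$-fat shattering dimension is $O(ns\log(m/\epsilon))$, whatever the target rank. The $\Omega(ns)$ lower bound extends to every sparsity pattern and every $\epsilon<1/2$.
\end{abstract}

\section{Introduction}

A standard way to approximate a large matrix $A$ by one of rank $k$ is to compress it to $SA$, where $S$ is a sparse matrix with few rows, and to look for the approximation in the row space of $SA$. Indyk, Vakilian and Yuan \cite{ivy} proposed to fit the non-zero entries of $S$ to past inputs instead of drawing them at random. Their algorithm is known as IVY.

How many past inputs does this take? Bartlett, Indyk and Wagner \cite{biw} answered this question in the PAC model of Gupta and Roughgarden \cite{gr}, through upper and lower bounds on the fat shattering dimension of IVY. The difficulty in the upper bound is that the loss is far from a polynomial in $S$: it can jump when the rank of $SA$ drops, and it involves a truncated singular value decomposition (SVD). The proofs in \cite{biw,so} deal with this by building an algorithm that approximates the loss using arithmetic operations and sign tests. They rely on a branching subroutine for pseudo-inverses, a gap-independent analysis of the power method, a column selection lemma to derandomize that method, and Warren's theorem on sign patterns.

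\paragraph{Our contribution.}
We prove the main theorem of \cite{biw} without any of these four ingredients. We write down two polynomials in $S$ whose ratio tells whether the loss is well above or well below a given threshold. We then bound the size of a shattered set by comparing the trace and the rank of one stochastic matrix. The resulting upper bound does not depend on the target rank or on the number of columns of $A$. We also prove the lower bound, by a single construction that works for all sparsity patterns.

\section{Background and Main Results}

\subsection{Fat Shattering and Generalization}

Let $\mathcal L$ be a class of loss functions from a domain $\mathcal X$ to $[0,1]$, and write $[N]=\{1,\ldots,N\}$.

\begin{definition}\label{def:fat}
Points $x_1,\ldots,x_N\in\mathcal X$ are \emph{$\epsilon$-fat shattered} by $\mathcal L$ if there are $r_1,\ldots,r_N\in\R$ with the following property: for each $I\subseteq[N]$, some $L\in\mathcal L$ has $L(x_i)>r_i+\epsilon$ for all $i\in I$ and $L(x_i)<r_i-\epsilon$ for all $i\notin I$. The largest such $N$ is denoted $\fat_\epsilon(\mathcal L)$.
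\end{definition}

This quantity controls generalization. The class has \emph{$(\epsilon,\delta)$-uniform convergence} with $\ell$ samples if for every distribution on $\mathcal X$, with probability at least $1-\delta$ over $\ell$ independent draws, the sample mean of every $L\in\mathcal L$ is within $\epsilon$ of its expectation. On that event, a minimizer of the empirical loss is optimal up to $2\epsilon$.

\subsection{Low Rank Approximation with a Learned Sketch}

The inputs are the matrices $A\in\R^{n\times d}$ with $\fsnorm{A}=1$, where $d\leq n$. The sketch is a matrix $S\in\R^{m\times n}$, and the target rank satisfies $1\leq k\leq\min\{m,d\}$. We write $[X]_k$ for a best approximation of $X$ of rank at most $k$ in the Frobenius norm.

\paragraph{SCW.}
The algorithm of Sarl\'os, Clarkson and Woodruff \cite{sarlos,cw} computes the compact SVD $SA=U\Sigma V^T$ and returns $\mathrm{SCW}_k(S,A)=[AV]_kV^T$. If $SA=0$, then $V$ has no columns and the output is the zero matrix. We define its \emph{loss} and its \emph{gain} by
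\[ L(S,A)=\fsnorm{A-\mathrm{SCW}_k(S,A)}, \qquad G(S,A)=1-L(S,A). \]
Both lie in $[0,1]$, by \eqref{eq:gain} below.

\paragraph{IVY.}
Fix a \emph{sparsity pattern}, that is, sets $R_1,\ldots,R_n\subseteq[m]$ of size $s\geq1$. IVY learns a matrix $S$ whose $t$-th column vanishes outside $R_t$, for each $t$. The remaining $ns$ entries are arbitrary reals, and a \emph{polynomial in $S$} means a polynomial in these entries. The class $\Livy$ consists of the functions $L(S,\cdot)$ for all such $S$. Let $m_0=|R_1\cup\cdots\cup R_n|\leq m$ be the number of rows that the pattern uses.

\subsection{Our Main Results}

\begin{theorem}\label{thm:main}
For every sparsity pattern, every target rank $k$ and every $\epsilon\in(0,\frac12)$,
\[ (n-m_0)\cdot\min\{s,d\} \;\leq\; \fat_\epsilon(\Livy) \;\leq\; 5ns\cdot\ln(112\,m^2/\epsilon). \]
In particular, $\fat_\epsilon(\Livy)=O(ns\log(m/\epsilon))$, and $\fat_\epsilon(\Livy)\geq ns/2$ whenever $s\leq d$ and $m_0\leq n/2$.
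\end{theorem}

Theorem 2.2 of \cite{biw} states the upper bound $O(ns(m+k\log(d/k)+\log(1/\epsilon)))$ for sufficiently small $\epsilon$, and the lower bound $\Omega(ns)$ if in addition $\epsilon<1/(2\sqrt k)$. Theorem~\ref{thm:main} contains both parts. It also sharpens the sample complexity upper bound of \cite{biw}.

\begin{corollary}\label{cor:samples}
For $\epsilon,\delta\in(0,\frac12)$, the class $\Livy$ has $(\epsilon,\delta)$-uniform convergence with
\[ O\big(\epsilon^{-2}\cdot(ns\log(2m)+\log(1/\delta))\big) \]
samples.
\end{corollary}

\begin{remark}[on the range of the lower bound]
The $\Omega(ns)$ bound of \cite[Appendix C]{biw} is the count $(n-k)s$, obtained for $s\leq k$ and a particular pattern with $m_0=k$. Theorem~\ref{thm:main} gives the same count in that case, and it applies as well to the random patterns that IVY uses. The scale $\epsilon$ needs some care. After normalization, the instances in \cite{biw} have losses $0$ and $1/k$, so that construction as written covers $\epsilon<1/(2k)$. Ours covers the stated range $\epsilon<1/(2\sqrt k)$, and indeed every $\epsilon<1/2$.
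\end{remark}

\subsection{Technical Overview}

The gain is the sum of the $k$ largest eigenvalues of $APA^T$, where $P$ projects onto the row space of $SA$. Shattering consists of finitely many strict inequalities, so it survives when $P$ is replaced by a slightly regularized projection. This removes all case distinctions on the rank of $SA$. The relevant eigenvalues $\lambda_1,\ldots,\lambda_m$ become those of an $m\times m$ matrix whose entries are rational in $S$.

We never need to identify the largest eigenvalues. Their sum is the maximum of $\sum_{j\in K}\lambda_j$ over the $k$-subsets $K\subseteq[m]$, and we replace this maximum by a sum of $q$-th powers. That sum is symmetric in the eigenvalues, so it is a polynomial in the entries of the matrix. It has up to $2^m$ terms, and $q=O(m/\epsilon)$ is enough to overcome this factor.

Taking powers also turns the additive margin $\epsilon$ into a constant multiplicative gap. With such a gap, counting monomials can take the place of Warren's theorem.

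\paragraph{Proof roadmap.}
The upper bound consists of the counting lemma in Section~\ref{sec:rank} and its application in Section~\ref{sec:ub}. Between them, Section~\ref{sec:warmup} illustrates the argument in the smallest case, and can be skipped. Appendix~\ref{app:lb} proves the lower bound, and Appendix~\ref{app:samples} derives Corollary~\ref{cor:samples}.

\subsection{Related Work}

The closest works are \cite{biw} and \cite{so}. The proof in \cite{biw} combines the framework of Goldberg and Jerrum \cite{gj}, which rests on Warren's theorem \cite{warren}, with the power method analysis of Musco and Musco \cite{mm}. Sakaue and Oki \cite{so} keep that proof and substitute a better subroutine for the pseudo-inverse, obtaining $O(ns(\log m+k\log(d/k)+\log(1/\epsilon)))$. This is the best previous bound we know of. From \cite{biw} we retain the idea of spending the margin $\epsilon$ on an algebraic proxy for the loss. Our lower bound also starts from their construction, in which an identity block of $S$ is used to read bits stored in the other columns.

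Recent work \cite{lnn,nn} bounds the pseudo-dimension of losses defined by an inner optimization problem, using quantifier elimination and related tools. Those results are much more general than ours. They depend on substantial real algebraic geometry, and their bounds grow with the number of quantified variables.

Our counting lemma is in the tradition of R\'onyai, Babai and Ganapathy \cite{rbg}, who bounded the number of zero patterns of polynomials by the dimension of a space containing their products. Where they use linear independence, we use the standard inequality between the trace and the rank of a stochastic matrix. This step is similar in spirit to Nayak's dimension bound for random access codes \cite{nayak}; such codes were linked to fat shattering by Aaronson \cite{aaronson}. The regularized formula for a projection and the approximation of a maximum by a power sum are classical.

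\section{The Rank Argument}\label{sec:rank}

\begin{lemma}\label{lem:rank}
Let $f_1,g_1,\ldots,f_N,g_N$ be non-negative polynomials on $\R^p$ of degree at most $\Delta$, where $\Delta\geq1$ is an integer. Suppose that for every $I\subseteq[N]$ there is a point $x_I\in\R^p$ with
\[ f_i(x_I)>3g_i(x_I) \;\text{ for } i\in I, \qquad g_i(x_I)>3f_i(x_I) \;\text{ for } i\notin I. \]
Then $N\leq5p\ln(14\Delta)$.
\end{lemma}

\begin{proof}
For $J\subseteq[N]$ let $h_J=\prod_{i\in J}f_i\prod_{i\notin J}g_i$, and let $h=\sum_Jh_J=\prod_{i=1}^N(f_i+g_i)$. The hypothesis gives $h(x_I)>0$, so we may define a $2^N\times2^N$ matrix $W$ by
\[ W_{I,J}=h_J(x_I)/h(x_I). \]
Each diagonal entry is a product of $N$ factors larger than $3/4$, so $\tr W\geq(3/2)^N$.

The entries of $W$ are non-negative and its rows sum to $1$, so its eigenvalues have modulus at most $1$. At most $\rank W$ of them are non-zero, counted with multiplicity. Hence $\tr W\leq\rank W$.

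Column $J$ of $W$ is the image of $h_J$ under the linear map $u\mapsto(u(x_I)/h(x_I))_I$, and $h_J$ has degree at most $N\Delta$. So $\rank W$ is at most the number of monomials of degree at most $N\Delta$. Altogether,
\[ (3/2)^N\leq\tr W\leq\rank W\leq\binom{N\Delta+p}{p}\leq\big(e\Delta(N/p+1)\big)^p. \]
Put $y=N/p$ and take $p$-th roots. Since $3/2>e^{2/5}$ and $y+1\leq5e^{y/5}$, we get $e^{y/5}\leq5e\Delta\leq14\Delta$.
\end{proof}

\section{Warm-up: A Sketch with One Row}\label{sec:warmup}

When $m=k=1$ the sketch is a row vector $w^T$. The gain is $\norm{AA^Tw}^2/\norm{A^Tw}^2$ if $A^Tw\neq0$, and $0$ otherwise. In both cases it is the limit of
\[ G_\rho=\frac{\norm{AA^Tw}^2}{\norm{A^Tw}^2+\rho} \]
as $\rho\downarrow0$. To compare it with a threshold $\tau\in(0,1)$, take
\[ f(w)=\norm{AA^Tw}^{2q}, \qquad g(w)=\tau^q\big(\norm{A^Tw}^2+\rho\big)^q, \qquad q=\lceil2/\epsilon\rceil. \]
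The ratio $f/g=(G_\rho/\tau)^q$ is above $3$ when $G_\rho>\tau+\epsilon$, and below $1/3$ when $G_\rho<\tau-\epsilon$. These are the polynomials that Lemma~\ref{lem:rank} asks for. We now construct such a pair for all $m$ and $k$.

\section{Proof of the Upper Bound}\label{sec:ub}

\subsection{Regularizing the Projection}

For a symmetric matrix $X$, let $\Lambda_k(X)$ be the sum of its $k$ largest eigenvalues. Write $Z=SA=U\Sigma V^T$ and $P=VV^T$. By the Pythagorean theorem,
\[ L(S,A)=\fsnorm{A-AP}+\fsnorm{AV-[AV]_k}=\big(1-\fsnorm{AV}\big)+\big(\fsnorm{AV}-\fsnorm{[AV]_k}\big). \]
Since $(AV)(AV)^T=APA^T$, this says that
\begin{equation}\label{eq:gain}
G(S,A)=\fsnorm{[AV]_k}=\Lambda_k(APA^T).
\end{equation}
For $\rho>0$, define
\[ C=ZZ^T+\rho I_m, \qquad P_\rho=Z^TC^{-1}Z, \qquad G_\rho(S,A)=\Lambda_k(AP_\rho A^T). \]
The matrix $C$ is positive definite for every $S$. Moreover, $P_\rho=V\Sigma^2(\Sigma^2+\rho I)^{-1}V^T$ tends to $P$ as $\rho\downarrow0$ (both are zero if $Z=0$). By continuity of eigenvalues,
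\begin{equation}\label{eq:limit}
\lim_{\rho\downarrow0}G_\rho(S,A)=G(S,A) \qquad\text{for each fixed $S$ and $A$.}
\end{equation}

\subsection{The Polynomial Proxy}

\begin{lemma}\label{lem:proxy}
Fix $A$, $\rho>0$ and an integer $q\geq1$. There are polynomials $F,D$ in $S$, of degree at most $2mq$, such that for every $S$ we have $F(S)\geq0$, $D(S)>0$ and
\[ G_\rho(S,A)^q\leq\frac{F(S)}{D(S)}\leq2^m\cdot G_\rho(S,A)^q. \]
\end{lemma}

\begin{proof}
The $m\times m$ matrix $M=(C^{-1}ZA^T)(AZ^T)$ has the same non-zero eigenvalues, with multiplicity, as the positive semidefinite matrix $(AZ^T)(C^{-1}ZA^T)=AP_\rho A^T$. So its eigenvalues $\lambda_1,\ldots,\lambda_m$ are non-negative reals. The sum
\[ \phi(\lambda)=\sum_{K\subseteq[m],\;|K|=k}\Big(\sum_{j\in K}\lambda_j\Big)^q \]
has at most $2^m$ terms, all non-negative, and the largest is $G_\rho(S,A)^q$. It therefore suffices to write $\phi(\lambda)$ as $F/D$.

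The polynomial $\phi$ is symmetric and homogeneous of degree $q$. Hence it is a linear combination of products $\sigma_{a_1}\cdots\sigma_{a_r}$ of elementary symmetric polynomials with $a_1+\cdots+a_r=q$. Now $\sigma_a(\lambda)$ is the sum of the $a\times a$ principal minors of $M$. Thus $\phi(\lambda)=\Phi(M)$, where $\Phi$ is a fixed homogeneous polynomial of degree $q$ in the entries of an $m\times m$ matrix. Set
\[ D=(\det C)^q, \qquad F=D\cdot\Phi(M)=\Phi\big(\adj(C)\,ZA^TAZ^T\big), \]
where the last equality uses homogeneity and $\adj(C)=\det(C)\,C^{-1}$. As $Z$ is linear in $S$, both $\det C$ and the entries of $\adj(C)\,ZA^TAZ^T$ are polynomials in $S$ of degree at most $2m$. So $F$ and $D$ have degree at most $2mq$.
\end{proof}

\subsection{Bounding a Shattered Set}

Let $A_1,\ldots,A_N$ be $\epsilon$-fat shattered by $\Livy$ with thresholds $r_i$, and put $\tau_i=1-r_i$. For each $I\subseteq[N]$, Definition~\ref{def:fat} applied to the complement of $I$ gives a sketch $S_I$ with
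\begin{equation}\label{eq:shatter}
G(S_I,A_i)>\tau_i+\epsilon \;\text{ for } i\in I, \qquad G(S_I,A_i)<\tau_i-\epsilon \;\text{ for } i\notin I.
\end{equation}
Both cases occur for every $i$, and gains lie in $[0,1]$, so $0<\tau_i<1$. The inequalities in \eqref{eq:shatter} are strict and finite in number. By \eqref{eq:limit}, we can fix one $\rho>0$ for which they all hold with $G_\rho$ in place of $G$.

Let $q=\lceil(m+2)/\epsilon\rceil\leq4m/\epsilon$. Let $F_i,D_i$ be the polynomials of Lemma~\ref{lem:proxy} for $A_i$, and set $f_i=F_i$ and $g_i=\tau_i^qD_i$. Since $\epsilon/\tau_i>\epsilon$,
\begin{align*}
i\in I &\quad\Longrightarrow\quad f_i(S_I)/g_i(S_I)>(1+\epsilon)^q\geq1+q\epsilon>3,\\
i\notin I &\quad\Longrightarrow\quad f_i(S_I)/g_i(S_I)<2^m(1-\epsilon)^q\leq2^me^{-(m+2)}<1/3.
\end{align*}
Lemma~\ref{lem:rank}, with $p=ns$ and $\Delta=2mq\leq8m^2/\epsilon$, now gives $N\leq5ns\ln(112\,m^2/\epsilon)$. This is the upper bound in Theorem~\ref{thm:main}.\qed

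\appendix

\section{Proof of the Lower Bound}\label{app:lb}

We set aside at most $m_0$ columns of $S$, and store one bit in each trainable entry of the other columns. Each input will read one of these bits. Shrinking the sets $R_t$ shrinks the class and does not increase $m_0$, so we may assume $s\leq d$.

Take a maximal matching between rows and columns, where row $j$ may be matched to column $t$ if $j\in R_t$. Write $c(j)$ for the column matched to row $j$, and $T$ for the set of unmatched columns, so that $|T|\geq n-m_0$. By maximality, if $t\in T$ then every row in $R_t$ is matched. Fix $\eta>0$ so small that $\beta=1+(s-1)\eta^2$ satisfies $\beta^{-2}>\frac12+\epsilon$.

\paragraph{The inputs.}
For $t\in T$ and $i\in R_t$, pick distinct standard basis vectors $(v_j)_{j\in R_t}$ of $\R^d$ and let
\[ B_{i,t}=e_tv_i^T+\eta\sum_{j\in R_t\setminus\{i\}}e_{c(j)}v_j^T, \qquad A_{i,t}=B_{i,t}/\sqrt\beta, \]
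where $e_1,\ldots,e_n$ is the standard basis of $\R^n$. Then $\fsnorm{A_{i,t}}=1$.

\paragraph{The sketches.}
Let bits $b_{i,t}\in\{0,1\}$ be given for all these pairs $(i,t)$. Define $S$ by $S_{j,c(j)}=1$ for every matched row $j$, by $S_{i,t}=\eta^2b_{i,t}$ for $t\in T$ and $i\in R_t$, and by zero elsewhere. This matrix obeys the sparsity pattern.

\paragraph{The losses.}
Fix $(i,t)$. Row $i$ of $SB_{i,t}$ is $\eta^2b_{i,t}v_i^T$. For $j\in R_t\setminus\{i\}$, row $j$ is $\eta(v_j+\eta b_{j,t}v_i)^T$. All other rows are zero.
\begin{itemize}
\item If $b_{i,t}=1$, the span of these rows contains every $v_j$ with $j\in R_t$, so $A_{i,t}P=A_{i,t}$. By \eqref{eq:gain} the gain is $\Lambda_k(A_{i,t}A_{i,t}^T)\geq\beta^{-1}\geq\beta^{-2}$. Hence $L(S,A_{i,t})<\frac12-\epsilon$.
\item If $b_{i,t}=0$, all the rows are orthogonal to $w=v_i-\eta\sum_{j\in R_t\setminus\{i\}}b_{j,t}v_j$, so $\mathrm{SCW}_k(S,A_{i,t})\,w=0$. Entry $t$ of $B_{i,t}w$ equals $1$, and $\norm{w}^2\leq\beta$. Hence
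\[ L(S,A_{i,t})\geq\norm{A_{i,t}w}^2/\norm{w}^2\geq\beta^{-2}>\tfrac12+\epsilon. \]
\end{itemize}
The bits were arbitrary, so the $|T|s\geq(n-m_0)s$ inputs $A_{i,t}$ are $\epsilon$-fat shattered, with all thresholds equal to $\frac12$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary~\ref{cor:samples}}\label{app:samples}

We use two general results about a class $\mathcal L$ of $[0,1]$-valued functions; neither is needed for Theorem~\ref{thm:main}. Let $\mathcal N(t)$ be the supremum, over finitely supported probability measures $\mu$, of the covering number of $\mathcal L$ at radius $t$ in $L_2(\mu)$. Mendelson and Vershynin \cite[Theorem 1]{mv} proved that there are absolute constants $c_1\in(0,\frac12)$ and $c_2$ such that
\[ \ln\mathcal N(t)\leq c_2\cdot\fat_{c_1t}(\mathcal L)\cdot\ln(2/t) \qquad\text{for all } t\in(0,1). \]
Next, let $Y$ be the supremum over $L\in\mathcal L$ of the absolute difference between the mean of $L$ on $\ell$ independent samples and its expectation. Dudley's entropy bound (see \cite[Theorem 2.14.1]{vw}) states that, for an absolute constant $c_3$,
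\[ \E Y\leq\frac{c_3}{\sqrt\ell}\int_0^1\sqrt{1+\ln\mathcal N(t)}\,dt. \]
For $\mathcal L=\Livy$, Theorem~\ref{thm:main} gives $\ln\mathcal N(t)=O(ns\ln(2m)\ln^2(2/t))$. Since $\ln(2/t)$ is integrable on $(0,1)$, we get $\E Y=O(\sqrt{ns\ln(2m)/\ell})$. Changing one sample changes $Y$ by at most $1/\ell$, so McDiarmid's inequality gives $Y\leq\E Y+\sqrt{\ln(1/\delta)/(2\ell)}$ with probability at least $1-\delta$. The right-hand side is at most $\epsilon$ for the stated number of samples.\qed

\end{document}
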